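\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Verification Argument for LQG Risk-Sensitive Control\\
and Major-Minor Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Nash equilibrium theorem of Liu, Firoozi and
Breton for linear-quadratic-Gaussian (LQG) risk-sensitive mean-field games with
a major agent. As in their work, the quadratic costs are convex with positive
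definite control weights, and the Riccati-type consistency equations are assumed
solvable on the whole horizon. The proof pairs each deviation with a small
deviation in the opposite direction and applies $e^a\ge 1+a$ to both. It needs no
change of measure, no derivative of the expected cost and no moment condition on
the deviation. The equilibrium is unique among affine feedback profiles that are
finite-cost best responses from every initial state. For bounded initial states
and a large number $N$ of minor agents, the same argument gives the
$\varepsilon$-Nash property without confining trajectories or controls to compact
sets. Here $\varepsilon$ is of order $1/N$ plus the squared errors in the type
proportions and initial averages, provided these errors are small.
\end{abstract}

\section{Introduction}

Risk-sensitive control of linear systems goes back to Jacobson \cite{Jacobson},
who minimized the expected exponential of a quadratic cost. The solution is a
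linear feedback, computed from a Riccati equation with one more term than in the
risk-neutral case.

Mean-field games (MFGs) describe large populations through a representative agent
who responds to the population average. Huang \cite{Huang} added a major agent,
whose influence persists in the limit. Liu, Firoozi and Breton \cite{LFB} studied
this model with risk-sensitive LQG agents. Their main theorem
\cite[Theorem~6]{LFB} states that a solution of certain coupled Riccati equations
yields the unique Markovian closed-loop Nash equilibrium of the limiting game.
They also state an $\varepsilon$-Nash property for the finite game when states
and controls are confined to compact sets, and leave the unrestricted case open.

The difficulty in the main theorem lies in verifying the best responses.
Completing the square writes the exponentiated cost of a control as the candidate
value, times a factor that is at least one, times a stochastic exponential that
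depends on the control. Optimality would follow if this exponential had mean one.
For a general control, Fatou's lemma only shows that its mean is at most one,
which appears to be the wrong direction.

In this paper we show that the upper bound is enough. To compare the candidate
$u^*$ with $u^*+h$, we apply that bound to the control $u^*-\rho h$, for a small
fixed $\rho>0$. The terms linear in $h$ then cancel on each sample path, so they
never have to be computed or shown to be integrable.

All our results assume convex quadratic costs with positive definite control
weights, and a solution of the relevant Riccati system on the whole horizon. They
are as follows.
\begin{itemize}
\item The Riccati feedback is the unique optimal control of the single-agent
problem among all progressively measurable controls with square-integrable paths
(Theorem~\ref{thm:control}).
\item The Nash equilibrium theorem of \cite{LFB} follows
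(Theorem~\ref{thm:nash}). Uniqueness holds among affine profiles that are
finite-cost best responses from every initial state. We do not assume that the
Riccati equations of a competing equilibrium are solvable.
\item For bounded initial states, the equilibrium laws form a
$C\theta_N^2$-Nash equilibrium of the unrestricted finite game once $\theta_N$ is
small. Here $\theta_N$ is $N^{-1/2}$ plus the errors in the type proportions and
initial averages (Theorem~\ref{thm:eps}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:control} solves
the single-agent problem, Section~\ref{sec:game} treats the game, and
Section~\ref{sec:concl} concludes. The proof of the main theorem consists of
Lemma~\ref{lem:Z} and Theorems~\ref{thm:control} and~\ref{thm:nash}.

\section{Literature Review}\label{sec:lit}

\subsection{Risk-Sensitive Single-Agent Systems}

Duncan \cite{Duncan} introduced the completion of squares that we use. As noted
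in \cite{HJXX,LFB}, he compares the candidate with bounded perturbations supported
on a subinterval. The maximum principle of Lim and Zhou \cite{LimZhou} assumes
bounded costs. The variational proof in \cite{LFB} addresses square-integrable
controls, under the assumption that a limit and an expectation can be exchanged.

The closest proof we know that covers every control of finite cost is due to Hu,
Ji, Xu and Xue \cite[Theorem~3.9]{HJXX}. They treat a more general, asymmetric
criterion through quadratic backward stochastic differential equations (BSDEs).
Both \cite{LFB} and \cite{HJXX} use convexity so that only the exponential attached
to the candidate has to be a martingale, and we keep this idea. Extrapolating
beyond the candidate is similar in spirit to the $\theta$-difference argument of
Briand and Hu \cite{BriandHu} for convex quadratic BSDEs. The martingale test in
Lemma~\ref{lem:Z} is a standard Lyapunov argument in the style of Khasminskii
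\cite{Khas}.

\subsection{MFGs with a Major Agent or Risk-Sensitive Costs}

The extended states that make the limiting problems Markovian are due to Huang
\cite{Huang}. Firoozi, Jaimungal and Caines \cite{FJC} solved the risk-neutral
game by convex analysis. Chen, Li and Xin \cite{CLX} studied a risk-sensitive game
with a large number of major agents, and gave a verification theorem for it.

Without a major agent, $O(1/N)$-Nash equilibria were obtained by Huang and Yang
\cite{HuangYang} in the risk-neutral case. Wang and Huang \cite{WangHuang} obtained
them in the risk-sensitive case by rescaling Riccati systems of growing dimension.
Chen and Huang \cite{ChenHuang} used exponential error estimates to prove an
$\varepsilon$-Nash theorem for risk-sensitive graphon games with unbounded
trajectories. Their mean field is deterministic, and they assume
$BR^{-1}B\tp\ge\delta\sigma\sigma\tp$ in our notation. Theorem~\ref{thm:eps} also
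uses an exponential moment bound, but its mean field is random and reacts to the
major agent's deviations.

\section{A Direct Approach to LQG Risk-Sensitive Optimal Control Problems}
\label{sec:control}

Let $w$ be a Wiener process on a filtered space
$(\Omega,\mc F,(\mc F_t)_{t\le T},\mb P)$ satisfying the usual conditions, and put
$\E_t=\E[\,\cdot\mid\mc F_t]$. We write $|\cdot|$ for the Euclidean norm of a vector
or matrix, $|u|_R^2=\langle Ru,u\rangle$, and
$\|u\|^2=\int_0^T|u_t|^2dt$, $\|u\|_R^2=\int_0^T|u_t|_R^2dt$. The last two
quantities are computed path by path.

The state starts from an $\mc F_0$-measurable $x_0$ and satisfies
\begin{equation}\label{dyn}
dx_t=(A(t)x_t+Bu_t+b(t))\,dt+\sigma(t)\,dw_t .
\end{equation}
The coefficients are deterministic, with $A,b$ integrable and $\sigma$ bounded and
measurable. The admissible set $\mc U$ is the vector space of progressively
measurable $u$ with $\|u\|<\infty$ a.s. The cost is
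$J(u)=\E_0[e^{\delta\Lambda(u)}]\in(0,\infty]$, where
\begin{equation}\label{cost}
\begin{aligned}
\Lambda(u)&=\int_0^Tf(x_t,u_t)\,dt+\tfrac12|x_T|_{\wh Q}^2-\langle\wh\eta,x_T\rangle,\\
f(x,u)&=\tfrac12|x|_Q^2+\langle Su,x\rangle+\tfrac12|u|_R^2
-\langle\eta,x\rangle-\langle\zeta,u\rangle .
\end{aligned}
\end{equation}

\begin{assumption}\label{as:convex}
$\delta>0$, and $Q,R,\wh Q$ are symmetric with $R>0$, $\wh Q\ge0$ and
$Q-SR^{-1}S\tp\ge0$.
\end{assumption}

The Riccati system, for a symmetric matrix $\Pi(t)$ and a vector $s(t)$, is
\begin{equation}\label{ric}
\begin{aligned}
&\dot\Pi+\Pi A+A\tp\Pi+Q-L\tp RL+\delta\Pi\sigma\sigma\tp\Pi=0,&&\Pi(T)=\wh Q,\\
&\dot s+A\tp s+\Pi b-\eta-L\tp R\ell+\delta\Pi\sigma\sigma\tp s=0,&&s(T)=-\wh\eta,\\
&L=-R^{-1}(S\tp+B\tp\Pi),\qquad \ell=R^{-1}(\zeta-B\tp s).
\end{aligned}
\end{equation}
Solutions are understood to be absolutely continuous. Given a solution on $[0,T]$,
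let $(x^*,u^*)$ be the processes generated by the feedback $u=Lx+\ell$, and set
\[
V(t,x)=\tfrac12\langle\Pi(t)x,x\rangle+\langle s(t),x\rangle
+\int_t^T\Big(\langle s,b\rangle+\tfrac12\tr(\sigma\sigma\tp\Pi)
+\tfrac\delta2|\sigma\tp s|^2-\tfrac12|\ell|_R^2\Big)dr .
\]
For $u\in\mc U$ with state $x$, define
\begin{equation}\label{Z}
Z(u)=\exp\Big(\delta\big[\Lambda(u)-V(0,x_0)-\tfrac12\|u-Lx-\ell\|_R^2\big]\Big).
\end{equation}
With $Z^*=Z(u^*)$ and $J^*=e^{\delta V(0,x_0)}$, we have
$e^{\delta\Lambda(u^*)}=J^*Z^*$.

\begin{lemma}\label{lem:Z}
Suppose that \eqref{ric} has a solution on $[0,T]$. Then $\E_0Z(u)\le1$ for every
$u\in\mc U$, and $\E_0Z^*=1$.
\end{lemma}

\begin{proof}
Put $p=\Pi x+s$. For a.e.\ $t$ and all $x,u$,
\begin{equation}\label{square}
\partial_tV+\langle p,Ax+Bu+b\rangle+\tfrac12\tr(\sigma\sigma\tp\Pi)
+\tfrac\delta2|\sigma\tp p|^2+f(x,u)=\tfrac12|u-Lx-\ell|_R^2 .
\end{equation}
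Indeed, the terms containing $u$ agree by the definition of $L$ and $\ell$. The
remaining terms of degree two, one and zero in $x$ agree by the equation for $\Pi$,
the equation for $s$ and the definition of $V$, respectively. It\^o's formula for
$V(t,x_t)$ now gives $Z(u)=Z_T$, where
\[
Z_t=\exp\Big(\int_0^t\gamma_r\tp dw_r-\tfrac12\int_0^t|\gamma_r|^2dr\Big),
\qquad\gamma=\delta\sigma\tp(\Pi x+s).
\]
This positive local martingale is a supermartingale, so $\E_0Z(u)\le1$.

Now take $u=u^*$. Then $\mu=Ax+Bu+b+\sigma\gamma$ is affine in $x$ with integrable
deterministic coefficients. Hence there is an integrable deterministic $\chi\ge0$
such that
\begin{equation}\label{chi}
2\langle x,\mu\rangle+|\sigma|^2+2|\sigma\tp x|^2\le\chi(t)(1+|x|^2).
\end{equation}
Let $a(t)=\exp(-\int_0^t\chi)\le1$, $\alpha=a(T)$ and
$U_t=Z_t\exp\big(a(t)(1+|x_t^*|^2)\big)$. The drift of $U$ is
\[
U\big[-a\chi(1+|x^*|^2)+2a\langle x^*,\mu\rangle+a|\sigma|^2
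+2a^2|\sigma\tp x^*|^2\big]\le0 .
\]
So $U/U_0$ is a positive supermartingale, and for every stopping time $\tau\le T$,
\begin{equation}\label{lyap}
\E_0\big[Z_\tau e^{\alpha|x_\tau^*|^2}\big]\le e^{1+|x_0|^2}.
\end{equation}
Take $\tau=T\wedge\inf\{t:|x_t^*|\ge\nu\}$. Since $\gamma$ is bounded before $\tau$,
\[
1=\E_0Z_\tau\le\E_0Z_T+\E_0[Z_\tau\mathbf 1_{\tau<T}]
\le\E_0Z_T+e^{1+|x_0|^2-\alpha\nu^2}.
\]
Letting $\nu\to\infty$ gives $\E_0Z^*\ge1$.
\end{proof}

\begin{theorem}[Optimal control]\label{thm:control}
Suppose that Assumption~\ref{as:convex} holds and that \eqref{ric} has a solution on
$[0,T]$. Then $J(u^*)=J^*$, and there is a constant $\kappa>0$ such that
\begin{equation}\label{gap}
J(u^*+h)\ge J^*\big(1+\delta\kappa\,\E_0[Z^*\|h\|^2]\big)\qquad\text{for all }h\in\mc U .
\end{equation}
In particular, $u^*$ is the unique optimal control, up to $dt\otimes d\mb P$-null sets.
\end{theorem}

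\begin{proof}
Lemma~\ref{lem:Z} gives $J(u^*)=J^*$. For $\lambda\in\R$, the state of
$u^*+\lambda h$ is $x^*+\lambda y$, where $\dot y=Ay+Bh$ and $y_0=0$. Thus, on each
path,
\[
\Lambda(u^*+\lambda h)=\Lambda(u^*)+\lambda D(h)+\lambda^2q(h),
\]
where $D(h)$ is linear in $h$ and, with $\wt h=h+R^{-1}S\tp y$,
\[
q(h)=\tfrac12\|\wt h\|_R^2+\tfrac12\|y\|^2_{Q-SR^{-1}S\tp}+\tfrac12|y_T|_{\wh Q}^2
\ge\tfrac12\|\wt h\|_R^2 .
\]
Since $\dot y=(A-BR^{-1}S\tp)y+B\wt h$, Gr\"onwall's inequality bounds $\sup|y|$, and
hence $\|h\|$, by a constant times $\|\wt h\|$. It also bounds $\sup|y|$ by a constant
times $\|h\|$. So there are deterministic $\kappa,\rho>0$, independent of $h$, with
\[
q(h)\ge2\kappa\|h\|^2,\qquad\tfrac\rho2\|h-Ly\|_R^2\le\kappa\|h\|^2 .
\]
Use $e^a\ge1+a$ at $\lambda=1$ and at $\lambda=-\rho$:
\begin{align}
e^{\delta\Lambda(u^*+h)}/J^*&=Z^*e^{\delta[D(h)+q(h)]}
\ge Z^*\big(1+\delta[D(h)+2\kappa\|h\|^2]\big),\label{forward}\\
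Z(u^*-\rho h)&=Z^*e^{\delta[-\rho D(h)+\rho^2q(h)-\frac12\rho^2\|h-Ly\|_R^2]}
\ge Z^*\big(1-\delta\rho[D(h)+\kappa\|h\|^2]\big).\label{backward}
\end{align}
Divide \eqref{backward} by $\rho$ and add it to \eqref{forward}. The term $D(h)$
cancels:
\[
e^{\delta\Lambda(u^*+h)}/J^*+\rho^{-1}Z(u^*-\rho h)
\ge Z^*\big(1+\rho^{-1}+\delta\kappa\|h\|^2\big).
\]
Every term is nonnegative. Applying $\E_0$ and Lemma~\ref{lem:Z} gives \eqref{gap}.
Uniqueness follows because $Z^*>0$.
\end{proof}

The theorem applies equally on any interval $[t,T]$, with $\E_t$ in place of $\E_0$.
For deterministic $x_0$ and $\wh\eta=0$, taking expectations gives
\cite[Corollary~5]{LFB}. In that case $u^*$ is a square-integrable state feedback, so
it is admissible in the sense of that paper.

\begin{remark}[Comparison with earlier proofs]
The completion of squares and the identity $\E_0Z^*=1$ have counterparts in
\cite{Duncan,HJXX,LFB}. The saving is in what comes after them. To extend Duncan's
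argument directly to all controls, one must justify a separate change of measure for
each competitor. The proof in \cite{LFB} computes a G\^ateaux derivative, changes
measure, and identifies a quotient of martingales by martingale representation and a
Sylvester equation. The proof in \cite{HJXX} represents costs by quadratic BSDEs with
unbounded data and compares them after a change of measure. Here these steps are
replaced by the two pathwise inequalities \eqref{forward} and \eqref{backward}.
\end{remark}

\section{Major-Minor LQG Risk-Sensitive Mean-Field Games}\label{sec:game}

\subsection{Finite-Population Model}

Agent $0$ is the major agent and has type $0$. The minor agents $1,\dots,N$ are
divided into sets $\mc I_k$ of types $k=1,\dots,K$, with proportions
$\pi_k^{(N)}=|\mc I_k|/N$. Throughout, $k$ denotes a minor type and
$j\in\{0,\dots,K\}$ an arbitrary type. With $x^{(N)}=\frac1N\sum_{i=1}^Nx^i$, the
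$\R^n$-valued states satisfy
\begin{equation}\label{finite}
\begin{aligned}
dx^0&=(A_0x^0+F_0x^{(N)}+B_0u^0+b_0)\,dt+\sigma_0\,dw^0,\\
dx^i&=(A_kx^i+F_kx^{(N)}+G_kx^0+B_ku^i+b_k)\,dt+\sigma_k\,dw^i,\qquad i\in\mc I_k .
\end{aligned}
\end{equation}
Here $(w^0,\dots,w^N)$ is a standard $(\mc F_t)$-Wiener process, the functions
$b_j,\sigma_j$ are deterministic, measurable and bounded, and the other coefficients
are constant. The tracking variables are
\[
z^0=x^0-H_0x^{(N)},\qquad z^i=x^i-H_kx^0-\wh H_kx^{(N)}\quad(i\in\mc I_k).
\]
On $\mc H=L^2(0,T;\R^n)\times L^2(0,T;\R^m)\times\R^n$ define the bounded quadratic
form
\[
\mc Q_j(z,u,a)=\tfrac12\int_0^T\big(|z_t|_{Q_j}^2+2\langle S_ju_t,z_t\rangle
+|u_t|_{R_j}^2\big)dt+\tfrac12|a|_{\wh Q_j}^2 .
\]
An agent $i$ of type $j$ chooses $u^i\in\mc U$ to minimize
\begin{equation}\label{JN}
J_i^{(N)}(u^i,u^{-i})=\E_0\exp\big(\delta_j\mc Q_j(\xi^i)\big),\qquad
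\xi^i=(z^i-\eta_j,\;u^i,\;z_T^i-\wh\eta_j).
\end{equation}

\begin{assumption}\label{as:game}
For each $j$, the data $(\delta_j,Q_j,S_j,R_j,\wh Q_j)$ satisfy
Assumption~\ref{as:convex}.
\end{assumption}

\subsection{Infinite-Population Model}

Fix limiting proportions $\pi$, and write $F^\pi=[\pi_1F,\dots,\pi_KF]$ for any
matrix $F$. In the limiting model, $x^{(N)}$ is replaced by $\sum_k\pi_k\bar x^k$,
where $\bar x=(\bar x^1,\dots,\bar x^K)$ is the mean field. The extended state $X$ is
$(x^0,\bar x)$ for the major agent and $(x^i,x^0,\bar x)$ for a minor agent.

An \emph{affine law} is a feedback $u=L(t)X+\ell(t)$ with deterministic
square-integrable coefficients, identified up to null sets of times. A \emph{profile}
$\phi$ assigns an affine law $\phi_j=(L_j,\ell_j)$ to each type. Split
$L_k=[L_{k,1},L_{k,2},L_{k,3}]$ according to $(x^i,x^0,\bar x)$, and let
$\mathbf e_k\bar x=\bar x^k$. The mean field of $\phi$, obtained by averaging over each
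type, is defined by
\begin{equation}\label{mf}
d\bar x=(\bar A\bar x+\bar Gx^0+\bar m)\,dt,
\end{equation}
where the $k$th block rows of the coefficients are
\[
\bar A_k=(A_k+B_kL_{k,1})\mathbf e_k+F_k^\pi+B_kL_{k,3},\qquad
\bar G_k=G_k+B_kL_{k,2},\qquad\bar m_k=b_k+B_k\ell_k .
\]
If everyone else follows $\phi$, an agent of type $j$ therefore faces
\begin{equation}\label{ext}
dX=(\mb A_jX+\mb B_ju+\mb M_j)\,dt+\Sigma_j\,dW,\qquad z=\mb C_jX .
\end{equation}
Here $\mb B_j=[B_j\tp,0]\tp$. For the major agent $W=w^0$ and $\Sigma_0=\sigma_0$, and
for a minor agent $W=(w^i,w^0)$ and $\Sigma_k=\operatorname{diag}(\sigma_k,\sigma_0)$.
The other coefficients are
\begin{align*}
\mb A_0&=\begin{bmatrix}A_0&F_0^\pi\\\bar G&\bar A\end{bmatrix},&
\mb M_0&=\begin{bmatrix}b_0\\\bar m\end{bmatrix},&
\mb C_0&=[I,-H_0^\pi],\\
\mb A_k&=\begin{bmatrix}A_k&[G_k\ \ F_k^\pi]\\0&\mb A_0+\mb B_0L_0\end{bmatrix},&
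\mb M_k&=\begin{bmatrix}b_k\\\mb M_0+\mb B_0\ell_0\end{bmatrix},&
\mb C_k&=[I,-H_k,-\wh H_k^\pi].
\end{align*}
Let $\mc P_j(\phi)$ be the problem of minimizing the cost \eqref{JN} subject to
\eqref{ext}. Its quadratic cost is \eqref{cost} with
\[
(Q,S,R,\wh Q,\eta,\zeta,\wh\eta)=
\big(\mb C_j\tp Q_j\mb C_j,\ \mb C_j\tp S_j,\ R_j,\ \mb C_j\tp\wh Q_j\mb C_j,\
\mb C_j\tp Q_j\eta_j,\ S_j\tp\eta_j,\ \mb C_j\tp\wh Q_j\wh\eta_j\big),
\]
plus a constant, which we add to both $\Lambda$ and $V$. These data satisfy
Assumption~\ref{as:convex}, since
$Q-SR^{-1}S\tp=\mb C_j\tp(Q_j-S_jR_j^{-1}S_j\tp)\mb C_j$.

\subsection{Nash Equilibria}

\begin{definition}\label{def:nash}
A profile $\phi$ is a \emph{Markovian closed-loop Nash equilibrium} if, for each $j$
and each deterministic initial state $X_0$, the law $\phi_j$ has finite cost in
$\mc P_j(\phi)$ and no affine law has a smaller cost.
\end{definition}

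This makes explicit two conventions that \cite{LFB} leaves unstated. Finiteness
excludes comparisons between infinite costs. The initial state must vary, because one
trajectory need not determine a feedback law. For example, if all
$\sigma_j,b_j,\eta_j,\wh\eta_j$ and all initial states vanish, then every profile with
$\ell_0=\dots=\ell_K=0$ gives every agent the least possible cost, namely $1$.

The \emph{consistency equations} are, for $j=0,\dots,K$,
\begin{equation}\label{cons}
\begin{aligned}
&\dot\Pi_j+\Pi_j\mb A_j+\mb A_j\tp\Pi_j+\mb C_j\tp Q_j\mb C_j-L_j\tp R_jL_j
+\delta_j\Pi_j\Sigma_j\Sigma_j\tp\Pi_j=0,\\
&\dot s_j+\mb A_j\tp s_j+\Pi_j\mb M_j-\mb C_j\tp Q_j\eta_j-L_j\tp R_j\ell_j
+\delta_j\Pi_j\Sigma_j\Sigma_j\tp s_j=0,\\
&\Pi_j(T)=\mb C_j\tp\wh Q_j\mb C_j,\qquad s_j(T)=-\mb C_j\tp\wh Q_j\wh\eta_j ,
\end{aligned}
\end{equation}
where $\mb A_j$ and $\mb M_j$ are formed from the profile
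\begin{equation}\label{laws}
L_j=-R_j^{-1}(S_j\tp\mb C_j+\mb B_j\tp\Pi_j),\qquad
\ell_j=R_j^{-1}(S_j\tp\eta_j-\mb B_j\tp s_j).
\end{equation}
This is a terminal value problem whose vector field is polynomial in $(\Pi_j,s_j)_j$
with bounded coefficients. It therefore has at most one solution on any interval
ending at $T$.

\begin{theorem}[Nash equilibrium]\label{thm:nash}
Suppose that Assumption~\ref{as:game} holds and that \eqref{cons}--\eqref{laws} has a
solution on $[0,T]$. Then the profile $\phi^*$ given by \eqref{laws} is the unique
Markovian closed-loop Nash equilibrium in the sense of Definition~\ref{def:nash}, and
its mean field satisfies \eqref{mf}. Moreover, $\phi_j^*$ generates the unique optimal
control of $\mc P_j(\phi^*)$ in all of $\mc U$.
\end{theorem}

\begin{proof}
Equations \eqref{cons}--\eqref{laws} are the Riccati systems \eqref{ric} of the
problems $\mc P_j(\phi^*)$. Theorem~\ref{thm:control} thus gives every claim except
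uniqueness of the equilibrium.

Let $\phi=(L_j,\ell_j)_j$ be any equilibrium. Keeping $\phi$ fixed, solve the Riccati
systems of $\mc P_0(\phi),\dots,\mc P_K(\phi)$ backward from $T$. Let
$\mc T\subset[0,T]$ be their maximal common interval of existence. Denote the solutions
by $(\wt\Pi_j,\wt s_j)$ and the associated laws by $\wt\phi_j=(\wt L_j,\wt\ell_j)$.

Fix $j$, $X_0$ and $t\in\mc T$. Compare $\phi_j$ with the affine law that switches from
$\phi_j$ to $\wt\phi_j$ at time $t$. Their costs are $\E[Yc]$ and $\E[Y\wt c\,]$, where
$Y>0$ is the factor accumulated before $t$, and $c,\wt c$ are the costs on $[t,T]$
conditional on $\mc F_t$. Theorem~\ref{thm:control} on $[t,T]$ gives $c\ge\wt c$. By
Definition~\ref{def:nash}, $\E[Yc]$ is finite and at most $\E[Y\wt c\,]$. Hence
$c=\wt c$ a.s., and by \eqref{gap} the two laws generate the same control and the same
state $X$. Taking expectations,
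\[
\big(L_j(r)-\wt L_j(r)\big)\E X_r+\ell_j(r)-\wt\ell_j(r)=0
\qquad\text{for a.e. }r\in[t,T].
\]
The map $X_0\mapsto\E X_r$ is affine and invertible, because its linear part is the
fundamental matrix of $\mb A_j+\mb B_jL_j$. Letting $X_0$ run through $0$ and a basis
gives $\phi_j=\wt\phi_j$ a.e.\ on $[t,T]$.

Thus $(\wt\Pi_j,\wt s_j)_j$ solves \eqref{cons}--\eqref{laws} on $\mc T$, and so equals
the given solution there. In particular it does not blow up. Therefore $\mc T=[0,T]$
and $\phi=\phi^*$.
\end{proof}

\begin{remark}[Relation to the original statement]
With $\wh\eta_j=0$, Theorem~\ref{thm:nash} is \cite[Theorem~6]{LFB}, after two
misprints are corrected. There, $\mb M_k$ lacks the term
$\mb B_0R_0^{-1}S_0\tp\eta_0$, and the last block of $\mb C_k\tp Q_k\eta_k$ has the
opposite sign. The finite-population costs of \cite{LFB} correspond instead to
$\wh\eta_j=\eta_j$. We keep $\wh\eta_j$ free to cover both cases, and we use the same
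value in the finite game and in its limit.
\end{remark}

\subsection{$\varepsilon$-Nash Property}

In the finite game, the agents compute $\bar x$ from \eqref{mf}, using the coefficients
of $\phi^*$, the observed state $x^0$ and an $\mc F_0$-measurable initial value
$\bar x_0$. They then apply $\phi^*$. We denote these feedback strategies by $u^{i,*}$.
When one agent deviates, the others keep their feedback laws. Put
\[
v_t^k=\frac1N\sum_{i\in\mc I_k}(x_t^i-\bar x_t^k),\qquad v=(v^1,\dots,v^K),\qquad
\theta_N=N^{-1/2}+|\pi^{(N)}-\pi|+|v_0| .
\]

\begin{theorem}[$\varepsilon$-Nash property]\label{thm:eps}
Under the hypotheses of Theorem~\ref{thm:nash}, suppose that
$|\bar x_0|\le r_0$ and $|x_0^i|\le r_0$ for all $i$. There are constants
$C,\theta_*>0$, depending only on $r_0$ and the limiting model, with the following
property. For every $i\in\{0,\dots,N\}$ and $u^i\in\mc U$, almost surely on
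$\{\theta_N\le\theta_*\}$, the cost $J_i^{(N)}(u^{i,*},u^{-i,*})$ is finite and
\[
J_i^{(N)}(u^{i,*},u^{-i,*})\le J_i^{(N)}(u^i,u^{-i,*})+C\theta_N^2 .
\]
\end{theorem}

\begin{proof}
Fix an agent $i$ of type $j$, and write $\theta,\delta,\mc Q$ for
$\theta_N,\delta_j,\mc Q_j$. We work on the $\mc F_0$-measurable event
$\{\theta\le\theta_*\}$, with $\theta_*\le1$. Constants $C$ do not depend on $N$, $i$ or
the deviation.

Consider $\mc P_j(\phi^*)$ with this agent's initial extended state and noises, on the
full filtration. Let $X^*,u^*,Z,Z^*,J^*,D,q,\kappa,\rho$ be the corresponding objects of
Section~\ref{sec:control}. Note that $J^*\le C$. Define
\[
\beta_t^k=N^{-1/2}\sum_{i'\in\mc I_k}\int_0^t\sigma_k\,dw^{i'},\qquad Y=(X^*,\beta),
\qquad M^2=1+\|Y\|^2+|Y_T|^2 .
\]

\emph{Step 1: a moment bound.} Append $\beta$ to the state as an uncontrolled component
with no cost, padding $\Pi_j$ and $s_j$ with zeros. This leaves $Z^*$ unchanged. The
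diffusion matrix of $\beta$ has squared norm $\sum_k\pi_k^{(N)}|\sigma_k|^2\le C$. So
$\chi$ in \eqref{chi}, and hence $\alpha$, can be chosen independently of $N$. By
\eqref{lyap} and $\E_tZ_T\le Z_t$, we get $\E_0[Z^*e^{\alpha|Y_t|^2}]\le C$ for all $t$.
Since $M^2/(T+2)$ is an average of $1$ and the values $|Y_t|^2$, Jensen's inequality
gives
\begin{equation}\label{moment}
\E_0\big[Z^*e^{\alpha M^2/(T+2)}\big]\le C .
\end{equation}

\emph{Step 2: pathwise estimates.} Let $g=x^{(N)}-\sum_k\pi_k\bar x^k$. If agent $i$
uses a control $u$ in the finite game, then \eqref{finite} and \eqref{mf} give
\begin{equation}\label{pert}
\begin{aligned}
dX&=(\mb A_jX+\mb B_ju+\mb M_j+\mb F_jg)\,dt+\Sigma_j\,dW,\\
dv^k&=\Big[(A_k+B_kL_{k,1})v^k+\pi_k^{(N)}F_kg
+\frac{\mathbf 1_{k=j}}{N}B_k(u-L_jX-\ell_j)\Big]dt+N^{-1/2}d\beta^k,\\
g&=\sum_kv^k+\sum_k(\pi_k^{(N)}-\pi_k)\bar x^k,\qquad z^i=\mb C_jX-\wh H_jg .
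\end{aligned}
\end{equation}
Here $\mb F_0=[F_0\tp,0]\tp$, $\mb F_k=[F_k\tp,F_0\tp,0]\tp$ and $\wh H_0=H_0$.

Let $X^N$ and $u^N=L_jX^N+\ell_j$ be the processes obtained when agent $i$ does not
deviate. Every deviation has the form $u^N+h$ with $h\in\mc U$. By linearity, the vector
$\xi^i$ in \eqref{JN} then equals $\xi^N+\Gamma^Nh$, for a deterministic linear map
$\Gamma^N:L^2\to\mc H$. In the same way, the control $u^*+h$ in $\mc P_j(\phi^*)$
produces a vector $\xi^*+\Gamma h$. We claim that
\begin{equation}\label{est}
\|\xi^*\|_{\mc H}\le CM,\qquad\|\Gamma\|\le C,\qquad
\|\xi^N-\xi^*\|_{\mc H}\le C\theta M,\qquad\|\Gamma^N-\Gamma\|\le C\theta .
\end{equation}
The first bound follows from $u^*=L_jX^*+\ell_j$. The second follows from
$\sup|y|\le C\|h\|$, where $\dot y=\mb A_jy+\mb B_jh$ and $y_0=0$.

For the third, take $u=u^N$ in \eqref{pert}. The term with $\mathbf 1_{k=j}$ vanishes,
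and the noise cancels in $X^N-X^*$. So $\psi=|X^N-X^*|+|v|$ satisfies
\[
|g_t|\le C(\psi_t+\theta|X_t^*|),\qquad
\psi_t\le C\theta(M+|\beta_t|)+C\int_0^t\psi_r\,dr .
\]
Gr\"onwall's inequality gives $\psi_t+|g_t|\le C\theta(M+|Y_t|)$. Since
$u^N-u^*=L_j(X^N-X^*)$, the third bound follows.

For the fourth, let $(y^N,v',g')$ be the change in $(X,v,g)$ caused by $h$. It solves
\eqref{pert} with $u=h$, with zero initial values, and with $\mb M_j$, $\ell_j$ and the
noises removed. Since $1/N\le\theta$, the function $\psi'=|y^N-y|+|v'|$ satisfies
\[
|g_t'|\le C(\psi_t'+\theta\|h\|),\qquad\psi_t'\le C\theta\|h\|+C\int_0^t\psi_r'\,dr .
\]
Hence $\psi_t'+|g_t'|\le C\theta\|h\|$, which completes the proof of \eqref{est}.

\emph{Step 3: comparison of costs.} Put $\Delta=\mc Q(\xi^N)-\mc Q(\xi^*)$. It does not
depend on $h$, and $|\Delta|\le C\theta M^2$ by \eqref{est}. Recall that
$\mc Q(\xi^*+\Gamma h)=\mc Q(\xi^*)+D(h)+q(h)$ and $q(h)\ge2\kappa\|h\|^2$. Expanding
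$\mc Q$ and using \eqref{est} and Young's inequality, we obtain, for small $\theta_*$,
\begin{align*}
\mc Q(\xi^N+\Gamma^Nh)-\mc Q(\xi^*)
&\ge\Delta+D(h)+q(h)-C\theta(M\|h\|+\|h\|^2)\\
&\ge\Delta+D(h)+\kappa\|h\|^2-C\theta^2M^2 .
\end{align*}
Now use $e^{\delta\mc Q(\xi^*)}=J^*Z^*$ and $e^a\ge1+a$, and add \eqref{backward}
divided by $\rho$. The terms $D(h)+\kappa\|h\|^2$ cancel:
\[
e^{\delta\mc Q(\xi^N+\Gamma^Nh)}/J^*+\rho^{-1}Z(u^*-\rho h)
\ge Z^*\big(1+\rho^{-1}+\delta\Delta-C\theta^2M^2\big).
\]
The right side is integrable by \eqref{moment}. Lemma~\ref{lem:Z} therefore gives
\[
J_i^{(N)}(u^N+h,u^{-i,*})\ge J^*\E_0[Z^*(1+\delta\Delta)]-C\theta^2 .
\]
On the other hand, $e^a\le1+a+a^2e^{|a|}$ yields
\[
J_i^{(N)}(u^{i,*},u^{-i,*})=J^*\E_0[Z^*e^{\delta\Delta}]
\le J^*\E_0[Z^*(1+\delta\Delta)]+C\theta^2\,\E_0\big[Z^*M^4e^{C\theta M^2}\big].
\]
For small $\theta_*$, the last expectation is at most $C$ by \eqref{moment}. The last two
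displays prove the theorem.
\end{proof}

\begin{remark}
In \cite[Theorem~7]{LFB} and its proof, $v_0=0$ and $|\pi^{(N)}-\pi|=o(\tau_N)$ with
$\tau_N\to0$. Then $\theta_N$ is deterministic, so Theorem~\ref{thm:eps} also holds for
the unconditional costs. For all large $N$ it gives $\varepsilon_N=O(1/N)+o(\tau_N^2)$,
which implies the rate $o(N^{-1/2})+o(\tau_N)$ stated there. Of the compactness
restriction, only the bound on the initial states remains.
\end{remark}

\section{Conclusions}\label{sec:concl}

For convex costs with positive definite control weights, a global solution of the Riccati
system can be verified by pairing each deviation with a small opposite one. This gives
the Nash equilibrium theorem of \cite{LFB} from It\^o's formula, the supermartingale
inequality and elementary facts about ordinary differential equations. For bounded initial
states and small $\theta_N$, the same pairing shows that no agent in the finite game can
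gain more than $C\theta_N^2$. Like \cite{LFB}, we have not addressed when the consistency
equations are solvable on a given horizon.

\begin{thebibliography}{99}

\bibitem{BriandHu}
P.~Briand, Y.~Hu, Quadratic BSDEs with convex generators and unbounded terminal
conditions, \emph{Probab. Theory Related Fields} 141 (2008) 543--567.

\bibitem{ChenHuang}
T.~Chen, M.~Huang, Risk-sensitive linear-quadratic-Gaussian graphon mean-field games,
arXiv:2604.23313 (2026).

\bibitem{CLX}
Y.~Chen, T.~Li, Z.~Xin, Risk-sensitive mean field games with major and minor players,
\emph{ESAIM Control Optim. Calc. Var.} 29 (2023), article 6.

\bibitem{Duncan}
T.~E. Duncan, Linear-exponential-quadratic Gaussian control, \emph{IEEE Trans. Automat.
Control} 58 (2013) 2910--2911.

\bibitem{FJC}
D.~Firoozi, S.~Jaimungal, P.~E. Caines, Convex analysis for LQG systems with applications
to major-minor LQG mean-field game systems, \emph{Systems Control Lett.} 142 (2020)
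104734.

\bibitem{HJXX}
M.~Hu, S.~Ji, R.~Xu, X.~Xue, A BSDE approach to the asymmetric risk-sensitive
optimization and its applications, arXiv:2305.09430 (2023).

\bibitem{Huang}
M.~Huang, Large-population LQG games involving a major player: the Nash certainty
equivalence principle, \emph{SIAM J. Control Optim.} 48 (2010) 3318--3353.

\bibitem{HuangYang}
M.~Huang, X.~Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash
equilibria, arXiv:2107.09168 (2021).

\bibitem{Jacobson}
D.~H. Jacobson, Optimal stochastic linear systems with exponential performance criteria
and their relation to deterministic differential games, \emph{IEEE Trans. Automat.
Control} 18 (1973) 124--131.

\bibitem{Khas}
R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer,
2012.

\bibitem{LimZhou}
A.~E.~B. Lim, X.~Y. Zhou, A new risk-sensitive maximum principle, \emph{IEEE Trans.
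Automat. Control} 50 (2005) 958--966.

\bibitem{LFB}
H.~Liu, D.~Firoozi, M.~Breton, LQG risk-sensitive single-agent and major-minor mean-field
game systems: a variational framework, arXiv:2305.15364.

\bibitem{WangHuang}
Y.~Wang, M.~Huang, Risk-sensitive linear-quadratic mean-field games: asymptotic
solvability and decentralized $O(1/N)$-Nash equilibria, \emph{J. Syst. Sci. Complex.} 38
(2025).

\end{thebibliography}
\end{document}
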